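# A Short Proof That True Beliefs Can Be Estimated Under Social Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model, agents on a network have fixed hidden beliefs, but the opinions they declare are pulled toward those of their neighbors. Tang, Adler, Ajorlou and Jadbabaie showed that maximum likelihood recovers every agent's belief and bias, even under consensus, and bounded the time needed to recover the belief. We give a short, self-contained proof of these results, including the rate of convergence to consensus. One supermartingale gives both consistency and the error bound, and a scalar recursion gives the consensus rate. The proof needs no convergence theorem for the dynamics and covers strongly connected directed networks. We also show that the constants in the polylogarithmic time bounds must depend on the trajectory.

## I. Introduction

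People who want to fit in do not always say what they think, and what they say adds to the pressure on everyone else. An observer may therefore see almost complete agreement in a population whose private views are divided. It is natural to ask whether those views can still be recovered, and how long this takes.

We consider this question in the *interacting Pólya urn model*. Each agent $i$ has a hidden bias parameter $\gamma_i>0$, and her inherent belief is $1$ if $\gamma_i>1$ and $0$ if $\gamma_i<1$. In every round she declares $0$ or $1$ at random. Her odds of declaring $1$ are $\gamma_i$ times the odds of $1$ among the declarations she has heard.

### A. Background Literature

Jadbabaie, Makur, Mossel and Salhab [1] introduced the model and studied an aggregate estimator on the complete graph. Tang, Adler, Ajorlou and Jadbabaie analyzed the equilibria on undirected networks in [2], and in [3] they proved the results that concern us here.

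The proof in [3] is the only one we know. It obtains consistency from divergence and variance estimates, Freedman's inequality and the Borel–Cantelli lemma, and it repeats that scheme for the error bound. For the consensus rate it couples the dynamics to two linearized processes and shows, by second moments and a zero–one law, that their normalized limits are positive. It then passes the bound from agent to agent by Chernoff estimates on sets of "good times." It also relies on the convergence results of [2].

We keep several ideas from [3]: the bound (4) below, the interpretation of the belief estimator as the sign of a score, projection on the Perron eigenvector, and propagation along edges. Other ingredients have precedents as well.

- A single agent follows a logistic model with adaptive design. Chang and Ying [4] use martingales to prove consistency in such models, and Kim, Ahn and Min [5] combine a monotone estimating equation with Ville's inequality. Lemma 1 is an instance of the exponential supermartingale method surveyed in [6].
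- Aletti, Crimaldi and Ghiglietti [7] obtain a common power law for all agents in a related system of interacting urns.
- Lemma 2(a) is a case of Lévy's conditional Borel–Cantelli lemma [8, §12.15]. The last step of Theorem 2 uses the almost-supermartingale device of Robbins and Siegmund [9].

### B. Contributions

We give a simpler proof of the following results of [3].

1. The estimators of the bias parameter and of the belief are almost surely consistent (Theorem 1).
2. Under consensus, the frequency of the minority opinion is $t^{\lambda-1+o(1)}$ for every agent, where $\lambda$ is a Perron eigenvalue (Theorem 2).
3. With probability at least $1-\delta$, the last error of the belief estimator occurs by time $O(\log(1/\delta))$ without consensus, and by time $O(\log(1/\delta)^{1/\lambda+\epsilon})$ with consensus (Theorem 3).

The main simplification is that consistency already lets us replace each agent's count of declarations by the sum of her declaration probabilities. A weighted average of these sums satisfies a one-step recursion from which the exponent $\lambda-1$ can be read off. Since counts never decrease, the same exponent holds for every agent. A short convexity argument replaces the appeal to [2], and this removes the restriction to undirected networks.

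The constants in the third result need a comment. In [3] they come from estimates that hold along the trajectory after a random time, so they depend on the trajectory, although the notation does not show it. We give a formula for them. Proposition 2 shows that the statement with deterministic constants is false on every network.

## II. Model Description

### A. Network and Notation

There are $n$ agents. The network is an irreducible row-stochastic matrix $W=(w_{ij})$. This includes the normalized adjacency matrix of any connected weighted undirected graph, with or without self-loops. We write $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$.

We use three standard results.

- *Ville's inequality* [10], [6]. A nonnegative supermartingale with $M(1)=1$ satisfies $\mathbb P[\sup_t M(t)\ge e^z]\le e^{-z}$ for all $z\geq 0$.
- *Martingale convergence* [8]. A bounded submartingale converges almost surely.
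- *The Perron–Frobenius theorem* [11]. The spectral radius $\lambda_{\max}$ of a nonzero irreducible nonnegative matrix is a positive eigenvalue, and it has a left eigenvector with positive entries.

### B. Beliefs and Declarations

Agent $i$ has an initial value $b_i\in(0,1)$ and declares $\psi_{i,t}\in\{0,1\}$ at times $t\ge2$. Sums over $s<t$ start at $s=1$. For $t\ge1$ put

$$
N_i(t)=b_i+\sum_{s<t}\psi_{i,s+1},\qquad \beta(t)=\frac{N(t)}{t},\qquad \mu(t)=W\beta(t). \tag{1}
$$

Given the history $\mathcal H_t$ up to time $t$, the declarations $\psi_{i,t+1}$ are independent, and $\psi_{i,t+1}=1$ with probability

$$
p_i(t)=f(\mu_i(t),\gamma_i),\qquad f(\mu,\gamma)=\frac{\gamma\mu}{1-\mu+\gamma\mu}. \tag{2}
$$

When $\gamma_i\neq1$, the inherent belief is $\phi_i=\mathbb I\{\gamma_i>1\}$.

Write $\omega(x)=x/(1-x)$ for the odds. Then $\omega(f(\mu,\gamma))=\gamma\,\omega(\mu)$, so $f(\mu,r\gamma)=f(f(\mu,\gamma),r)$. The denominator of $f(q,r)$ lies between $1$ and $r$, so

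$$
\min(1,r)\,q\le f(q,r)\le\max(1,r)\,q. \tag{3}
$$

Finally, let $\kappa=\min_i\min(b_i,1-b_i)$. By (1), every $\beta_j(t)$ lies in $[\kappa/t,1-\kappa/t]$. Averaging gives

$$
\kappa/t\le\mu_i(t)\le1-\kappa/t. \tag{4}
$$

### C. Consensus

**Definition 1.** The network *approaches consensus* if $\beta(t)\to\mathbf 0$ or $\beta(t)\to\mathbf 1$.

Exchanging the names of the two opinions replaces $(\beta,\mu,\Gamma)$ by $(\mathbf 1-\beta,\mathbf 1-\mu,\Gamma^{-1})$ and preserves the model. We refer to this as *symmetry*.

### D. Organization of Results

Section III defines the estimators, and Section IV proves their consistency. Section V bounds the time of the last error in terms of the information collected. Neither proof uses irreducibility. Section VI determines how fast the information grows and deduces the main theorem.

## III. Estimators for Bias Parameters and Beliefs

**Definition 2.** The maximum likelihood estimator $\widehat\gamma_i(t)$ is the minimizer over $\gamma>0$, when it exists, of

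$$
L_i(\gamma,t)=-\sum_{s<t}\Big[\psi_{i,s+1}\log f(\mu_i(s),\gamma)+(1-\psi_{i,s+1})\log\big(1-f(\mu_i(s),\gamma)\big)\Big].
$$

Differentiating gives the *score*

$$
S_i(\gamma,t):=-\frac{\partial L_i(\gamma,t)}{\partial\log\gamma}=\sum_{s<t}\big(\psi_{i,s+1}-f(\mu_i(s),\gamma)\big). \tag{5}
$$

For $t\ge2$ it is continuous and strictly decreasing in $\gamma$. Hence a zero of the score is the unique minimizer of $L_i$.

**Definition 3.** The belief estimator is $\widehat\phi_i(t)=\frac12+\frac12\operatorname{sign}S_i(1,t)$.

Since $f(\mu,1)=\mu$, these are the two estimators of [3]. A tie gives $\widehat\phi_i(t)=\frac12$ and counts as an error.

## IV. Consistency of the Estimators

### A. A Supermartingale for the Score

We measure the information about agent $i$ at time $t$ by

$$
I_i(t):=\sum_{s<t}\mu_i(s)(1-\mu_i(s))\ \ge\ \frac\kappa2\log t, \tag{6}
$$

where the inequality follows from (4).

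**Lemma 1.** *Fix an agent $i$ and $\gamma\ne\gamma_i$. There are a deterministic constant $c=c_i(\gamma)>0$ and a random variable $Z$, with $\mathbb P[Z\ge z]\le e^{-z}$ for all $z\ge0$, such that*

$$
\log(\gamma_i/\gamma)\,S_i(\gamma,t)\ \ge\ c\,I_i(t)-Z\qquad\text{for all }t\ge1. \tag{7}
$$

*Proof.* Put $r=\gamma_i/\gamma$, $d=|r-1|/\max(1,r)$ and $c=\frac12d^2\min(\gamma,1/\gamma)$. Fix $t$, and write $\mu=\mu_i(t)$ and $q=f(\mu,\gamma)$. Since $p_i(t)=f(q,r)$,

$$
\mathbb E\big[r^{\,q-\psi_{i,t+1}}\mid\mathcal H_t\big]=\frac{r^q}{1-q+rq}=e^{-D(q)},\qquad D(q):=\log(1-q+rq)-q\log r.
$$

The function $D$ vanishes at $0$ and $1$, and $D''\le-d^2$ on $[0,1]$. Therefore

$$
D(q)\ge\frac{d^2}{2}\,q(1-q)=\frac{d^2}{2}\,\frac{\gamma\mu(1-\mu)}{(1-\mu+\gamma\mu)^2}\ge c\,\mu(1-\mu).
$$

It follows that $M(t)=e^{cI_i(t)}\,r^{-S_i(\gamma,t)}$ is a positive supermartingale with $M(1)=1$. Take $Z=\sup_t\log M(t)$ and apply Ville's inequality. ∎

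### B. Proof of Consistency

**Theorem 1.** *For every agent $i$, almost surely $\widehat\gamma_i(t)\to\gamma_i$. If $\gamma_i\ne1$, then almost surely $\widehat\phi_i(t)=\phi_i$ for all large $t$.*

*Proof.* By (6), the right side of (7) tends to infinity almost surely. Apply this to every rational $\gamma\neq\gamma_i$ and use the monotonicity of the score. Almost surely, for every $\gamma\ne\gamma_i$,

$$
\operatorname{sign}S_i(\gamma,t)=\operatorname{sign}(\gamma_i-\gamma)\quad\text{for all large }t. \tag{8}
$$

So whenever $0<\gamma'<\gamma_i<\gamma''$, the score eventually has its zero in $(\gamma',\gamma'')$. This proves the first claim. The second is (8) with $\gamma=1$. ∎

## V. Convergence Rates in Terms of Information

For an agent with $\gamma_i\ne1$, let $c_i=c_i(1)$, and let

$$
t_i^*=\max\{t\ge1:\widehat\phi_i(t)\ne\phi_i\}
$$

be the time of the last error. The set contains $t=1$, and it is almost surely finite by Theorem 1.

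**Proposition 1.** *For every $z\ge0$, we have $\mathbb P[c_iI_i(t_i^*)\ge z]\le e^{-z}$.*

*Proof.* Take $\gamma=1$ in (7). The left side is nonpositive at $t=t_i^*$, so $c_iI_i(t_i^*)\le Z$. ∎

With (6), this gives $t_i^*\le\delta^{-2/(\kappa c_i)}$ with probability at least $1-\delta$, a polynomial worst-case bound as in [3]. The next proposition shows that a deterministic bound cannot be better than polynomial. It is not used in the proofs of the theorems.

**Proposition 2.** *There is a constant $B>0$ such that $\mathbb P[t_i^*\ge t]\ge(et)^{-B}$ for all $t\ge2$.*

*Proof.* By symmetry assume $\gamma_i>1$. If only zeros have been declared up to time $s$, then $\mu_j(s)\le(1-\kappa)/s$ for all $j$, so $\omega(\mu_j(s))\le1/(\kappa s)$. Agent $j$ then declares another zero with probability

$$
\frac1{1+\gamma_j\,\omega(\mu_j(s))}\ge e^{-\gamma_j/(\kappa s)}.
$$

Multiply over all $j$ and all $s<t$. With $B=\sum_j\gamma_j/\kappa$, all declarations up to time $t$ are zero with probability at least $(et)^{-B}$. On this event $S_i(1,t)<0$, so $\widehat\phi_i(t)\ne\phi_i$. ∎

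## VI. Rates With and Without Consensus

### A. Reduction to a Scalar Process

Let $\lambda=\lambda_{\max}(\Gamma W)$. Choose a positive vector $v$ with $v^\top\Gamma W=\lambda v^\top$ and $\sum_iv_i=1$. Define

$$
\bar N_i(t)=b_i+\sum_{s<t}p_i(s),\qquad V(t)=v^\top\beta(t),\qquad \bar V(t)=\frac{v^\top\bar N(t)}{t}.
$$

**Lemma 2.** *There is a constant $\eta>0$ such that, almost surely, for every $i$:*

*(a) $N_i(t)/\bar N_i(t)\to1$, and hence $V(t)/\bar V(t)\to1$;*

*(b) $\eta\,V(\lfloor t/2^n\rfloor)\le\beta_i(t)\le V(t)/v_i$ for all large $t$.*

*Proof.* (a) Let $0<\alpha<1$. By (3), $f(\mu_i(s),\alpha\gamma_i)\ge\alpha p_i(s)$ and $f(\mu_i(s),\gamma_i/\alpha)\le p_i(s)/\alpha$. So (8), applied at $\alpha\gamma_i$ and at $\gamma_i/\alpha$, gives $\alpha\bar N_i(t)\le N_i(t)\le\bar N_i(t)/\alpha$ for all large $t$.

(b) The upper bound is immediate. For the lower bound, let $\theta\in(0,1)$ be the least value of $\frac14\min(1,\gamma_i)w_{ij}$ over pairs with $w_{ij}>0$. For such a pair, (3) gives $p_i(s)\ge4\theta N_j(s)/s$. Since $N_j$ is nondecreasing, part (a) shows that for large $u$,

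$$
N_i(2u)\ge\frac12\sum_{s=u}^{2u-1}p_i(s)\ge\theta N_j(u).
$$

Any two agents are joined by a directed path of length at most $n$. Iterating along it gives $N_i(2^nu)\ge\theta^n\max_jN_j(u)\ge\theta^nuV(u)$. Now take $u=\lfloor t/2^n\rfloor\ge t/2^{n+1}$ and $\eta=\theta^n/2^{n+1}$. ∎

### B. Decay or Persistence

**Theorem 2.** *Almost surely, the following hold.*

*(a) If $\beta(t)\to\mathbf 0$, then $\beta_i(t)=t^{\lambda-1+o(1)}$ for every $i$.*

*(b) Otherwise, $\liminf_t\beta_i(t)>0$ for every $i$.*

*Proof.* By Lemma 2, it suffices to prove each conclusion with $V$ or $\bar V$ in place of $\beta_i$.

We have $f(\mu,\gamma_i)=\gamma_i\mu+O(\mu^2)$ uniformly on $[0,1]$, and $\mu_i(t)=O(V(t))$. Hence $v^\top p(t)=\lambda V(t)+O(V(t)^2)$. Substitute this into the identity $(t+1)\bar V(t+1)=t\bar V(t)+v^\top p(t)$ and use $V/\bar V\to1$ to get

$$
\frac{\bar V(t+1)}{\bar V(t)}=1+\frac{\lambda-1+o(1)+O(\bar V(t))}{t+1}. \tag{9}
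$$

*Part (a).* Here $\bar V(t)\to0$. Taking logarithms in (9) and summing gives $\log\bar V(t)=(\lambda-1+o(1))\log t$.

*Part (b), when $\lambda>1$.* By (9), there are $\epsilon>0$ and $T$ such that $\bar V(t+1)\ge\bar V(t)$ whenever $t\ge T$ and $\bar V(t)<\epsilon$. Also $\bar V(t+1)\ge\bar V(t)/2$ for every $t$. By induction, $\bar V(t)\ge\min(\bar V(T),\epsilon/2)>0$ for all $t\ge T$.

*Part (b), when $\lambda\le1$.* The odds function $\omega$ is convex, and hence so is $\Phi(y)=\sum_iv_i\,\omega(y_i)$ on $[0,1)^n$. By Jensen's inequality,

$$
\Phi(p(t))=\sum_iv_i\gamma_i\,\omega(\mu_i(t))\le\sum_{i,j}v_i\gamma_iw_{ij}\,\omega(\beta_j(t))=\lambda\,\Phi(\beta(t))\le\Phi(\beta(t)).
$$

The point $m=\mathbb E[\beta(t+1)\mid\mathcal H_t]$ is a convex combination of $\beta(t)$ and $p(t)$, so $\Phi(m)\le\Phi(\beta(t))$.

The function $U(y)=e^{-\Phi(y)}=\prod_ie^{-v_iy_i/(1-y_i)}$ is bounded on $[0,1)^n$, as are its second derivatives. The vector $\beta(t+1)-m$ has conditional mean zero, and its entries are at most $1/t$ in absolute value. Taylor's formula at $m$ therefore gives, for a deterministic constant $K$,

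$$
\mathbb E[U(\beta(t+1))\mid\mathcal H_t]\ge U(m)-K/t^2\ge U(\beta(t))-K/t^2.
$$

Thus $U(\beta(t))+K\sum_{s<t}s^{-2}$ is a bounded submartingale, and $U(\beta(t))$ converges almost surely. If $\liminf V(t)=0$, then $\beta(t)\to\mathbf 0$ along a subsequence, so this limit is $1$. That forces $\Phi(\beta(t))\to0$, and hence $\beta(t)\to\mathbf 0$. ∎

### C. Convergence Time of the Belief Estimator

We can now prove the main theorem.

**Theorem 3.** *Let $\gamma_i\ne1$. For $\rho>0$ define*

$$
C_i(\rho)=\sup_{t\ge2}\frac{t}{(c_iI_i(t))^\rho}.
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
t_i^*\le\max\big\{1,\ C_i(\rho)\,(\log(1/\delta))^\rho\big\}\quad\text{for all }\rho>0. \tag{10}
$$

*The constants $C_i(\rho)$ do not depend on $\delta$. Almost surely:*

*(a) if consensus is not approached, then $C_i(1)<\infty$;*

*(b) if consensus is approached, then $C_i(1/\lambda+\epsilon)<\infty$ for every $\epsilon>0$. Here $\lambda=\lambda_{\max}(\Gamma W)$ for consensus to $\mathbf 0$, and $\lambda=\lambda_{\max}(\Gamma^{-1}W)$ for consensus to $\mathbf 1$.*

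*Thus $t_i^*=O(\log(1/\delta))$ without consensus, and $t_i^*=O(\log(1/\delta)^{1/\lambda+\epsilon})$ with consensus.*

*Proof.* If $t_i^*\ge2$, then $t_i^*\le C_i(\rho)(c_iI_i(t_i^*))^\rho$ by definition. So (10) follows from Proposition 1 with $z=\log(1/\delta)$. Since $I_i(t)>0$ for $t\ge2$, the finiteness of $C_i(\rho)$ depends only on large $t$.

(a) By Theorem 2(b) and symmetry, every $\beta_j(t)$ stays bounded away from both $0$ and $1$. The same then holds for $\mu_i(t)$, so $\liminf I_i(t)/t>0$.

(b) By symmetry assume $\beta(t)\to\mathbf 0$. Theorem 2(a) gives $\mu_i(s)(1-\mu_i(s))=s^{\lambda-1+o(1)}$. Summing over $t/2\le s<t$ gives $I_i(t)\ge t^{\lambda-o(1)}$. Hence $t/I_i(t)^\rho\to0$ whenever $\rho>1/\lambda$. ∎

**Remark.** The theorem can also be written with deterministic thresholds. For all $C>0$ and $t\ge2$, Proposition 1 gives

$$
\mathbb P\big[t_i^*\ge t,\ C_i(\rho)\le C\big]\le\exp\big(-(t/C)^{1/\rho}\big).
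$$

In cases (a) and (b), with the corresponding $\rho$, almost every trajectory satisfies $C_i(\rho)\le C$ for some $C$. By Proposition 2, this restriction cannot be dropped.

## VII. Conclusion

Consistency and the error bound both follow from inequality (7). The same inequality reduces the consensus rate to the recursion (9), and convexity of the odds supplies the remaining case. Together these steps recover the estimation results of [3] and extend its rates to strongly connected directed networks.

### Limitations and Future Work

As in [3], the network and the biases are fixed, and the declarations are fully observed. We do not determine the factor $t^{o(1)}$ in Theorem 2. Propositions 1 and 2 bound the tail of $t_i^*$ above and below by powers of $t$, but the exponents do not match. Finding the true exponent would require an estimate of how likely the network is to remain nearly unanimous for a long time.

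## References

[1] A. Jadbabaie, A. Makur, E. Mossel and R. Salhab, "Inference in opinion dynamics under social pressure," *IEEE Trans. Automat. Control*, pp. 3377–3392, 2023. arXiv:2104.11172.

[2] J. Tang, A. Adler, A. Ajorlou and A. Jadbabaie, "Stochastic opinion dynamics under social pressure in arbitrary networks," arXiv:2308.09275.

[3] J. Tang, A. Adler, A. Ajorlou and A. Jadbabaie, "Estimating true beliefs in opinion dynamics with social pressure," arXiv:2310.17171.

[4] H.-H. Chang and Z. Ying, "Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests," *Ann. Statist.*, vol. 37, no. 3, pp. 1466–1488, 2009.

[5] S. Kim, D. Ahn and S. Min, "On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses," arXiv:2510.07862.

[6] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, 2020. arXiv:1808.03204.

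[7] G. Aletti, I. Crimaldi and A. Ghiglietti, "Interacting innovation processes: case studies from Reddit and Gutenberg," arXiv:2304.02435.

[8] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[9] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
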